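# Secant stepsizes without convexity, function values or linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the adaptive gradient methods AdGD and NGD can fail, from an open set of initial data, on coercive functions with globally Lipschitz gradient. We repair both by a deterministic test that caps the stepsize and is never triggered on convex problems. The resulting proximal gradient method needs no function values, linesearch or problem constants. For any differentiable $f$ and convex $h$, its best stationarity residual for $f+h$ is $O(D/\Lambda+D\sqrt{\rho/\Lambda})$. Here $\Lambda$ is the sum of the stepsizes, $D$ is the diameter of the iterates, and $\rho$ is the weak convexity constant of $f$ on them. If $\nabla f$ is locally Lipschitz and the iterates are bounded, the residuals tend to zero. We prove boundedness for bounded domains, solvable convex problems, and weakly convex problems of superquadratic growth. For uncapped NGD on coercive, $\rho$-weakly convex functions with locally Lipschitz gradient, we find the sharp convergence condition $\rho\lim\lambda_k<2-\eta_0^2$.

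**Keywords.** nonconvex programming, gradient descent method, proximal gradient method, adaptive stepsize, weak convexity

**Mathematics Subject Classification (2020).** 90C26, 90C30, 65K05

## 1. Introduction

Consider the problem

$$\min\{F(x)=f(x)+h(x):x\in\mathbb R^d\},\tag{P}$$

where $f:\mathbb R^d\to\mathbb R$ is differentiable and $h$ is proper, closed and convex. From $x^0\in\operatorname{dom}h$, the proximal gradient scheme computes

$$x^{k+1}=\operatorname{prox}_{\lambda_kh}\big(x^k-\lambda_k\nabla f(x^k)\big).\tag{1}$$

This is gradient descent when $h=0$, and projected gradient when $h$ is the indicator function of a closed convex set. A *secant stepsize* is built from the ratios

$$L_k=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}{\|x^k-x^{k-1}\|},\qquad \theta_k=\frac{\lambda_k}{\lambda_{k-1}},$$

with the conventions $0/0=0$ and $1/0=+\infty$. The method AdGD of Malitsky and Mishchenko [11] takes

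$$\lambda_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,\lambda_{k-1},\ \frac1{2L_k}\Big\}.$$

The method NGD of Hoai, Vinh and Chung [7] fixes $0<\eta_1<\eta_0<\frac12$ and a positive summable sequence $\{\varepsilon_k\}$. It takes $\lambda_k=\mu_k$, where

$$\mu_k=\begin{cases}\eta_1/L_k&\text{if }\lambda_{k-1}L_k>\eta_0,\\ (1+\varepsilon_{k-1})\lambda_{k-1}&\text{otherwise,}\end{cases}\tag{2}$$

except that the growth factor is also limited to $\sqrt{1+\theta_{k-1}}$ when $\theta_{k-1}<1$. Both methods converge on solvable convex problems with locally Lipschitz gradient. Proximal versions of AdGD appear in [10, 12].

Both also perform well in nonconvex experiments, and [12] reports that failures were hard to find. The authors of [7] ask whether AdGD converges without convexity, even under a global Lipschitz condition. They also leave open the general nonconvex problem without that condition. The closest linesearch-free results are of three kinds.

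(i) *Restricting the objective.* The nonconvex results of [6, 7] need a globally Lipschitz gradient and a directional derivative that is quasiconvex on every segment.

(ii) *Using function values.* Lan, Li and Xu [9] obtain the complexity $O(LD/\varepsilon+L\rho D^2/\varepsilon^2)$, plus a logarithmic term, for $L$-smooth, $\rho$-weakly convex functions on a compact set of diameter $D$. Their stepsizes cannot increase. The same holds in Yagishita and Ito [15], who name adaptivity to local curvature as the next challenge. Ye, Ma, Yang and Zhou [16] allow summable growth under a global Lipschitz condition.

(iii) *Accumulating gradients.* AdaGrad-type rules [13] avoid function values, but their stepsizes only decrease.

Weakly convex objectives are also treated in [8], by a preconditioned method analyzed through a convexified objective, and in [14], by proximal subproblems with an adaptive parameter.

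**Contributions.** We add one inexpensive test to AdGD and NGD and prove the following.

(i) For **every differentiable $f$**, the best residual of the new method is $O(D/\Lambda+D\sqrt{\rho/\Lambda})$, with $D$, $\rho$ and $\Lambda$ measured along the run (Theorem 2.1). No Lipschitz constant appears. On convex problems the test **never changes a step**.

(ii) If $\nabla f$ is **locally Lipschitz** and the iterates are bounded, the residuals are square summable. The AdGD version then attains the complexity of [9], up to an additive logarithm, **without function values** and with stepsizes that may grow geometrically (Theorem 3.1). Boundedness holds for bounded domains, solvable convex problems and superquadratic weakly convex problems (Lemma 3.1).

(iii) Under the same hypotheses, the NGD version has eventually nondecreasing stepsizes. For $C^2$ functions it is eventually a descent method (Theorem 3.2).

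(iv) **Without the test, both methods can fail** (Theorem 4.2), so the question of [7] about AdGD has a negative answer. For NGD on coercive weakly convex functions with locally Lipschitz gradient, we find the **sharp stepsize threshold** (Theorems 4.1 and 4.2).

We know of no earlier deterministic rule with the guarantees (i) and (ii) that uses only gradients and never rejects a step.

Several ingredients have precedents. Lemma 2.1 adapts the convex energy estimates of [11, 12]. Davis and Drusvyatskiy [4] used the Moreau envelope as a potential for weakly convex problems. Carmon et al. [2] treated the failure of a convex guarantee as evidence of nonconvexity. Our counterexamples use ascents hidden between iterates, as in [3], and polygonal cycles, as in [5]. The main new tool is an envelope whose parameter follows the stepsizes (Lemmas 2.2 and 2.3). It yields a guarantee made entirely of quantities that the algorithm observes.

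Section 2 presents the algorithm and its rate, and Section 3 proves convergence. Section 4 studies the original stepsizes. Section 5 concludes.

## 2. A capped secant stepsize for the proximal gradient scheme

Write $F_k=F(x^k)$. For $k\ge1$, put

$$\xi^k=\frac{x^{k-1}-x^k}{\lambda_{k-1}}-\nabla f(x^{k-1})\in\partial h(x^k),\qquad v^k=\nabla f(x^k)+\xi^k,\qquad q_k=\lambda_k^2\|v^k\|^2.$$

The *residual* $v^k$ belongs to $\partial F(x^k)=\nabla f(x^k)+\partial h(x^k)$. If $h=0$, then $v^k=\nabla f(x^k)$ and $q_k=\|x^{k+1}-x^k\|^2$.

A *block* is a set $I=\{m,\dots,n\}$ with $1\le m\le n$. Define

$$Q_I=\sum_{k\in I}q_k,\quad \Lambda_I=\sum_{k\in I}\lambda_k,\quad \tau_I=\max_{k\in I}\lambda_k,\quad \gamma_I=\min_{k\in I}\|v^k\|,\quad r_I=\sqrt{q_m}+\max_{k\in I}\|x^k-x^m\|.$$

The block *passes the test* if

$$Q_I\le20\,r_I^2\qquad\text{and}\qquad \tau_I\Lambda_I\gamma_I^2\le1800\,r_I^2.\tag{3}$$

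Thus a block fails when the iterates move a great deal within a small region.

**Algorithm 2.1**

> **Step 0 (Initialization).** Choose $x^0\in\operatorname{dom}h$ and $\lambda_0>0$, and compute $x^1$ by (1). Set $\theta_0=1$, $m=k=1$, and the cap $\kappa=+\infty$.
>
> **Step 1.** Take $\mu_k=+\infty$ (Option A) or $\mu_k$ from (2) (Option N). Set
> $$\lambda_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,\lambda_{k-1},\ \frac1{2L_k},\ \mu_k,\ \kappa\Big\}.$$
>
> **Step 2.** Compute $x^{k+1}$ by (1).
>
> **Step 3.** If $I=\{m,\dots,k\}$ fails (3), set $\kappa:=\tau_I/2$ and $m:=k+1$.
>
> **Step 4.** Set $k:=k+1$ and return to Step 1.

Each iteration uses one gradient and one proximal step. The test stores one vector and a few scalars. In practice one stops when $\|v^k\|\le\varepsilon$, but we analyze the infinite sequence.

Suppose $h=0$ and $\kappa=+\infty$. Then Option A is AdGD initialized with $\theta_0=1$. Option N is NGD at every iteration with $1+\varepsilon_{k-1}\le\min\{\sqrt2,1/(2\eta_0)\}$.

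We call positive stepsizes *admissible* if $0<\theta_0\le\frac53$ and

$$\lambda_kL_k\le\tfrac12,\qquad \theta_k^2\le1+\theta_{k-1}\qquad(k\ge1).$$

Both options produce admissible stepsizes. Lemmas 2.1–2.3 and 3.1 hold for any admissible stepsizes.

By induction, $\theta_k\le\frac53$. Moreover,

$$\|x^{k+1}-x^k\|\le\sqrt{q_k}\le\tfrac{13}6\|x^k-x^{k-1}\|\qquad(k\ge1).\tag{4}$$

The first inequality follows from monotonicity of $\partial h$, since $\xi^{k+1}-\xi^k=-(x^{k+1}-x^k)/\lambda_k-v^k$. The second follows from

$$\lambda_kv^k=\lambda_k\big(\nabla f(x^k)-\nabla f(x^{k-1})\big)-\theta_k(x^k-x^{k-1}).\tag{5}$$

For $\rho\ge0$, we say that $f$ is *$\rho$-weakly convex on $S$* if

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\forall x,y\in S.$$

The set $S$ need not be convex, and every finite set admits such a $\rho$. If $x^k,u\in S$ and $k\ge1$, then

$$F_k-F(u)\le\langle v^k,x^k-u\rangle+\tfrac\rho2\|x^k-u\|^2.\tag{6}$$

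Finally, put $b_k=\frac53\lambda_{k+1}\theta_{k+1}=\frac53\lambda_k\theta_{k+1}^2$ and

$$E_k(u)=\|x^{k+1}-u\|^2+b_k\big(F_k-F(u)\big)+\tfrac12q_k.$$

Admissibility gives

$$b_k\le b_{k-1}+\tfrac53\lambda_k\le\tfrac{40}9\lambda_k,\qquad w_k:=2\lambda_k+b_{k-1}-b_k\ge\tfrac13\lambda_k.\tag{7}$$

**Lemma 2.1.** *Let $k\ge2$ and $u\in\operatorname{dom}h$. If $f$ is $\rho$-weakly convex on $\{x^{k-1},x^k,u\}$, then*

$$E_k(u)+w_k\big(F_k-F(u)\big)+\frac{q_k}6\le E_{k-1}(u)+\rho\lambda_k\|x^k-u\|^2+\frac{50\rho\lambda_k-1}{12}\|x^k-x^{k-1}\|^2.\tag{8}$$

*Proof.* Let $s^+=x^{k+1}-x^k$. By convexity of $h$,

$$\begin{aligned}2\lambda_k\big(h(u)-h(x^k)\big)&\ge2\lambda_k\langle\xi^k,s^+\rangle+2\lambda_k\langle\xi^{k+1},u-x^{k+1}\rangle\\&=2\lambda_k\langle v^k,s^+\rangle+\|s^+\|^2+\|x^{k+1}-u\|^2-\|x^k-u\|^2+2\lambda_k\langle\nabla f(x^k),x^k-u\rangle.\end{aligned}$$

The first two terms sum to at least $-q_k$. Applying weak convexity to the last term yields

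$$\|x^{k+1}-u\|^2+2\lambda_k\big(F_k-F(u)\big)\le(1+\rho\lambda_k)\|x^k-u\|^2+q_k.\tag{9}$$

Next, let $s=x^k-x^{k-1}$ and $y=\nabla f(x^k)-\nabla f(x^{k-1})$. Weak convexity implies $\langle y,s\rangle\ge-\rho\|s\|^2$. Hence (5) gives

$$q_k+\lambda_k\theta_k\langle v^k,s\rangle=\lambda_k^2\|y\|^2-\lambda_k\theta_k\langle y,s\rangle\le\big(\tfrac14+\rho\lambda_k\theta_k\big)\|s\|^2.$$

Using (6) at $x^{k-1}$ and $\theta_k\le\frac53$, we get

$$q_k+\lambda_k\theta_k(F_k-F_{k-1})\le\big(\tfrac14+\tfrac52\rho\lambda_k\big)\|s\|^2.\tag{10}$$

Add $\frac53$ times (10) to (9). Since $\frac5{12}\|s\|^2\le\frac12q_{k-1}-\frac1{12}\|s\|^2$ by (4), we obtain (8). □

In the convex theory, $u$ is a fixed minimizer. Here we choose it anew at each iteration, by minimizing an envelope with a variable parameter $T_k$. This parameter may increase freely but must decrease slowly.

**Lemma 2.2.** *Let $I=\{m,\dots,n\}$ be a block, and let $f$ be $\rho$-weakly convex on $S=\{x^m,\dots,x^n\}$. Suppose that*

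$$5\lambda_k\le T_k,\quad 10\rho T_k\le1\quad(k\in I),\qquad T_{k-1}\le T_k+\tfrac1{12}\lambda_k\quad(m<k\le n).$$

*Define $V_k=\min_{u\in S}\{F(u)+E_k(u)/T_k\}$. Then*

$$V_k\le V_{k-1}-\frac{q_k}{8T_{k-1}}\quad(m<k\le n),\qquad\qquad \sum_{k=m+1}^n\frac{q_k}{T_{k-1}}\le\frac{19r_I^2}{T_m}.\tag{11}$$

*Proof.* Let $u$ attain $V_{k-1}$, and put $\delta=F_k-F(u)$ and $p=\|x^k-u\|^2$. Comparing $u$ with the candidate $x^k\in S$ gives

$$p\le(T_{k-1}-b_{k-1})\delta.\tag{12}$$

By (7), $T_{k-1}>b_{k-1}$. Hence $\delta\ge0$ and $\rho p\le\delta/10$. Since $50\rho\lambda_k\le1$, Lemma 2.1 yields

$$E_k(u)\le E_{k-1}(u)-\tfrac7{30}\lambda_k\delta-\tfrac16q_k.\tag{13}$$

On the other hand, (4), (7) and (12) give

$$0\le E_k(u)\le2p+b_k\delta+\tfrac52q_k\le\big(2T_{k-1}+\tfrac53\lambda_k\big)\delta+\tfrac52q_k\le\tfrac52(T_k\delta+q_k).$$

The last step uses $2T_{k-1}+\frac53\lambda_k\le2T_k+\frac{11}6\lambda_k$ and $\lambda_k\le T_k/5$. Therefore, by (13),

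$$\frac{T_{k-1}}{T_k}E_k(u)\le\Big(1+\frac{\lambda_k}{12T_k}\Big)E_k(u)\le E_k(u)+\frac5{24}\lambda_k\delta+\frac{q_k}{24}\le E_{k-1}(u)-\frac{q_k}8.$$

Dividing by $T_{k-1}$ and adding $F(u)$ proves the first part of (11).

For the second part, let $u^*$ minimize $F$ on $S$. Since $0\le b_n/T_n\le1$ and $x^n\in S$, we have $V_n\ge F(u^*)$. Put $\alpha=\sqrt{q_m}$ and $\beta=\max_{k\in I}\|x^k-x^m\|$, so that $\alpha+\beta=r_I$. By (6), (7) and $\rho\lambda_m\le\frac1{50}$,

$$b_m\big(F_m-F(u^*)\big)\le\tfrac92\alpha\beta+\tfrac12\beta^2.$$

Also $\|x^{m+1}-u^*\|\le r_I$. Consequently

$$E_m(u^*)\le\tfrac32r_I^2+\tfrac72\alpha\beta\le\tfrac{19}8r_I^2.$$

Thus $V_m-V_n\le19r_I^2/(8T_m)$, and summing the first part completes the proof. □

**Lemma 2.3.** *Let $f$ be $\rho$-weakly convex on $\{x^k:k\in I\}$, and suppose $50\rho\tau_I\le1$. Then $I$ passes the test (3). Moreover, for every finite $T\ge5\tau_I$ with $10\rho T\le1$,*

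$$(\Lambda_I-13T)\,\gamma_I^2\le\frac{2500\,r_I^2}{T}.\tag{14}$$

*Proof.* Lemma 2.2 with $T_k\equiv5\tau_I$ gives $Q_I\le q_m+19r_I^2\le20r_I^2$.

To prove (14), we apply it again with

$$T_m=T,\qquad T_k=\max\{5\lambda_k,\ T_{k-1}-\lambda_k/12\}.$$

Its hypotheses hold because $T_k\le T$. Let $G=\{k\in I:k>m,\ T_k=5\lambda_k\}$. For $k\in G$ we have $T_{k-1}\le\frac{61}{12}\lambda_k$. Hence

$$\gamma_I^2\sum_{k\in G}\lambda_k\le\frac{61}{12}\sum_{k\in G}\frac{q_k}{T_{k-1}}\le\frac{100\,r_I^2}T.\tag{15}$$

The stepsizes indexed by $G$ control all the others. Indeed, if $k>m$ and $k\notin G$, then $\lambda_k=12(T_{k-1}-T_k)$. If $k\in G$, then $T_{k-1}\ge5\lambda_{k-1}\ge3\lambda_k$, so $\lambda_k\le12(T_{k-1}-T_k)+25\lambda_k$. Summing and adding $\lambda_m\le T$ gives

$$\Lambda_I\le13T+25\sum_{k\in G}\lambda_k.$$

Together with (15), this proves (14).

Finally, take $T=5\tau_I$. Since $\tau_I^2\gamma_I^2\le Q_I\le20r_I^2$, we obtain

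$$\tau_I\Lambda_I\gamma_I^2\le65\tau_I^2\gamma_I^2+500r_I^2\le1800r_I^2.\qquad\square$$

The main estimate needs no assumption beyond those in (P).

**Theorem 2.1.** *Run Algorithm 2.1 with either option, and let $K\ge1$. Let $D_K$ be the diameter of $\{x^0,\dots,x^K\}$, let $f$ be $\rho_K$-weakly convex on this set, and put $\Lambda_K=\sum_{k=1}^K\lambda_k$.*

*(i) After $K$ iterations, $\kappa\ge1/(100\rho_K)$. In particular, if $f$ is convex, the cap stays infinite.*

*(ii) We have*

$$\min_{1\le k\le K}\|v^k\|\le3600\,D_K\max\Big\{\frac1{\Lambda_K},\ \sqrt{\frac{\rho_K}{\Lambda_K}}\Big\}.\tag{16}$$

*Proof.* Write $\rho=\rho_K$. By Lemma 2.3, a failing block within $\{1,\dots,K\}$ satisfies $50\rho\tau_I>1$. This proves (i).

For (ii), let $\gamma$ be the left side of (16). We may assume $\gamma>0$. Put $r=4D_K$. By (4), $\sqrt{q_k}\le r$ for $k\le K$, and $r_I\le r$ for every block within $\{1,\dots,K\}$.

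The algorithm partitions $\{1,\dots,K\}$ into consecutive blocks $I_1,\dots,I_J$, the last possibly unfinished. Put $\tau_j=\tau_{I_j}$. Step 3 gives $\tau_{j+1}\le\tau_j/2$. Also $\tau_1\le r/\gamma$, because $\lambda_k\gamma\le\sqrt{q_k}$.

Call $I_j$ *large* if $50\rho\tau_j>1$. Every block except possibly the last has failed the test, and so is large. Summing geometric series gives

$$\sum_j\tau_j\le\frac{2r}\gamma,\qquad\sum_{I_j\text{ large}}\frac1{\tau_j}\le100\rho.$$

If $I_j$ is not a singleton, deleting its last index leaves a block that passed the test. That block has largest stepsize at least $\frac35\tau_j$, since $\theta_k\le\frac53$. In all cases, therefore,

$$\Lambda_{I_j}\le\tau_j+\frac{3000r^2}{\tau_j\gamma^2}.$$

Thus the large blocks contribute at most $2r/\gamma+3\cdot10^5\rho r^2/\gamma^2$ to $\Lambda_K$.

If $I_J$ is not large, apply (14) with $T=\min\{1/(10\rho),10r/\gamma\}\ge5\tau_J$. This gives

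$$\Lambda_{I_J}\le\frac{380r}\gamma+\frac{25000\rho r^2}{\gamma^2}.$$

Altogether,

$$\Lambda_K\le\frac{400r}\gamma+\frac{4\cdot10^5\rho r^2}{\gamma^2}.\tag{17}$$

One of the two terms is at least $\Lambda_K/2$. Hence $\gamma\le900r\max\{1/\Lambda_K,\sqrt{\rho/\Lambda_K}\}$, which is (16). □

**Remark 2.1.** For convex $f$, the theorem concerns the uncapped rules. It gives the residual bound $O(D_K/\Lambda_K)$ for AdGD with $\theta_0=1$ and for its proximal form.

## 3. Convergence without convexity or a global Lipschitz constant

This section uses two assumptions.

**Assumption 1.** $\nabla f$ is locally Lipschitz.

**Assumption 2.** $F$ has a minimizer $z$. There are $\rho,R\ge0$ such that $f$ is $\rho$-weakly convex on $\operatorname{dom}h$ and

$$F(x)-F(z)\ge180\rho\|x-z\|^2\qquad\text{whenever }\|x-z\|>R.$$

Given Assumption 1, Assumption 2 holds in each of the following cases:

(a) $f$ is convex and (P) is solvable;

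(b) $\operatorname{dom}h$ is bounded, with no further condition on $f$;

(c) $f$ is weakly convex on $\operatorname{dom}h$, and $F(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$.

Case (c) includes the cubic regularization subproblem tested in [7, 11]. It also includes the factorization objectives

$$\|XX^T-A\|_F^2\qquad\text{and}\qquad\|UV^T-A\|_F^2+\tfrac14\|U^TU-V^TV\|_F^2.$$

Each of these three objectives is a quadratic plus a convex function of superquadratic growth.

**Lemma 3.1.** *Let Assumption 2 hold, and enlarge $R$ so that $\|x^0-z\|\le R$ and $\|x^1-z\|\le R$. Then, for any admissible stepsizes, $\|x^k-z\|\le80R$ for all $k$.*

*Proof.* Put $R_k=\|x^k-z\|$, $\Delta_k=F_k-F(z)$ and $W_k=E_k(z)+\frac16\lambda_k\Delta_k$. Call $k$ *far* if $R_k>R$, and *near* otherwise.

Let $k\ge2$ and $M_k=\max\{R_{k-1},R_k\}$. Apply (8) at $z$, using $\|x^k-x^{k-1}\|\le2M_k$ and $\lambda_{k-1}\ge\frac35\lambda_k$. This gives

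$$W_k\le W_{k-1}-\frac{\lambda_k}{10}(\Delta_k+\Delta_{k-1})+18\rho\lambda_kM_k^2.$$

By Assumption 2, $W_k\le W_{k-1}$ whenever $k-1$ or $k$ is far.

Fix a far index $k$. Let $j<k$ be the largest index such that $j-1$ and $j$ are both near. Then $j+1$ is far and $W_k\le W_{j+1}$. Starting from $\|x^j-x^{j-1}\|\le2R$, inequality (4) gives successively

$$\sqrt{q_j}\le5R,\qquad R_{j+1}\le6R,\qquad\sqrt{q_{j+1}}\le11R,\qquad R_{j+2}\le17R.$$

Since $j+1$ is far, (6) implies $\Delta_{j+1}\le\|v^{j+1}\|R_{j+1}+\frac12\Delta_{j+1}$. Hence $\lambda_{j+1}\Delta_{j+1}\le132R^2$. By (7),

$$W_k\le W_{j+1}\le(289+5\cdot132+61)R^2\le(32R)^2.$$

Finally, $R_k\le R_{k+1}+\sqrt{q_k}\le(1+\sqrt2)\sqrt{W_k}\le80R$. □

**Theorem 3.1.** *Let Assumption 1 hold. Suppose the iterates of Algorithm 2.1 are bounded, as they are under Assumption 2. Let $D$ be their diameter, $L>0$ a Lipschitz constant of $\nabla f$ on their convex hull, and $\rho\le L$ a weak convexity constant of $f$ on them. Put $\eta=\frac12$ for Option A and $\eta=\eta_1$ for Option N.*

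*(i) The cap is lowered finitely often, and $\lambda_k\ge\underline\lambda:=\min\{\lambda_0,\eta/L,1/(100\rho)\}$ for all $k$.*

*(ii) $\sum_k\|v^k\|^2<\infty$, and every cluster point of $\{x^k\}$ is stationary for (P).*

*(iii) An iterate with $\|v^k\|\le\varepsilon$ appears within $1+O\big(\underline\lambda^{-1}(D/\varepsilon+\rho D^2/\varepsilon^2)\big)$ iterations. For Option A, one appears within*

$$1+O\Big(\frac{LD}\varepsilon+\frac{L\rho D^2}{\varepsilon^2}\Big)+2\max\Big\{0,\log_2\frac1{\lambda_0L}\Big\}$$

*iterations. The implied constants are absolute.*

*Proof.* (i) Each failure after the first reduces the cap by a factor of at least two. Theorem 2.1(i) therefore permits only finitely many failures. Each term in the minimum defining $\lambda_k$ is at least $\min\{\lambda_{k-1},\eta/L,1/(100\rho)\}$, so the lower bound follows by induction.

(ii) After the last failure, all tested blocks pass and begin at the same index $m$. Hence $\sum_{k\ge m}q_k\le20(4D)^2$. By (i), the residuals are square summable. Stationarity follows because $v^k-\nabla f(x^k)\in\partial h(x^k)$ and $\partial h$ has a closed graph.

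(iii) If $\|v^k\|>\varepsilon$ for all $k\le K$, then (17) gives $\Lambda_K=O(D/\varepsilon+\rho D^2/\varepsilon^2)$. Since $\Lambda_K\ge K\underline\lambda$, the first bound follows.

For Option A, suppose $\lambda_k<1/(100L)$. The minimum in Step 1 is then attained by its first term, so $\lambda_{k-1}<\lambda_k$. By backward induction, the first term was selected at every earlier iteration. As $\theta_0=1$, this gives $\lambda_k\ge2^{k/2}\lambda_0$. There are thus at most $2\max\{0,\log_2(1/(\lambda_0L))\}$ such indices $k\ge1$. The other indices up to $K$ number at most $100L\Lambda_K$. □

For $C^2$ objectives, the next theorem recovers the descent inequality of [7, Lemma 3.3] without its global Lipschitz and quasiconvexity conditions.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the stepsizes of Option N converge to a positive limit and are eventually nondecreasing. If $f$ is $C^2$, then for all large $k$,*

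$$F_k-F_{k+1}\ge\frac{1-\eta_0}{\lambda_k}\|x^{k+1}-x^k\|^2.\tag{18}$$

*If in addition $F$ is semialgebraic, then $\{x^k\}$ converges to a stationary point.*

*Proof.* The sequence $\lambda_k/\prod_{i<k}(1+\varepsilon_i)$ is nonincreasing. Hence $\lambda_k$ converges, and its limit is positive by Theorem 3.1.

As in [7], the inequality $\lambda_{k-1}L_k>\eta_0$ forces $\theta_k<\eta_1/\eta_0$. Since $\theta_k\to1$, we have $\lambda_{k-1}L_k\le\eta_0$ eventually. Once the cap is also fixed, all four terms in Step 1 are at least $\lambda_{k-1}$.

Let $s=x^{k+1}-x^k$, which tends to zero by (4) and Theorem 3.1. If $f$ is $C^2$, its Hessian is uniformly continuous on bounded sets. Therefore, for large $k$,

$$f(x^{k+1})-f(x^k)-\langle\nabla f(x^k),s\rangle=\tfrac12\langle\nabla f(x^{k+1})-\nabla f(x^k),s\rangle+o(\|s\|^2)\le\frac{\eta_0}{\lambda_k}\|s\|^2.$$

Adding $h(x^{k+1})-h(x^k)\le\langle\xi^{k+1},s\rangle$ proves (18).

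For the last claim we use [1, Theorem 2.9]. For a proper, lower semicontinuous, semialgebraic $F$, it gives convergence of a sequence under three conditions, with constants $a,b>0$:

- $F_k-F_{k+1}\ge a\|x^{k+1}-x^k\|^2$;
- some element of $\partial F(x^{k+1})$ has norm at most $b\|x^{k+1}-x^k\|$;
- along a subsequence, $x^k\to\bar x$ and $F_k\to F(\bar x)$.

For large $k$, the first is (18), and the second follows from (4) and $\lambda_k\ge\underline\lambda$. The third follows from boundedness, lower semicontinuity and $h(x^k)\le h(\bar x)+\langle\xi^k,x^k-\bar x\rangle$, because $\{\xi^k\}$ is bounded. □

## 4. The original stepsizes: a sharp threshold and counterexamples

We now remove the test. The stepsizes of NGD always have a limit $\lambda^*\le\lambda_0\prod_k(1+\varepsilon_k)$. For this method, the classical condition $\lambda<2/L$ is replaced by one that involves only negative curvature.

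**Theorem 4.1.** *Let Assumption 1 hold, let $f$ be $\rho$-weakly convex on $\operatorname{dom}h$, and let $F$ be coercive. Run NGD (with $h=0$), or Option N without Step 3. If*

$$\rho\lambda^*<2-\eta_0^2,$$

*then $\lambda^*>0$, the iterates are bounded, and $\sum_k\|v^k\|^2<\infty$.*

*Proof.* After discarding finitely many iterations of NGD, we may assume that the stepsizes are admissible and given by Option N.

Suppose $\lambda^*=0$. Choose $m\ge1$ such that $T=5\sup_{k\ge m}\lambda_k$ satisfies $10\rho T\le1$. Apply Lemma 2.2 on $\{m,\dots,n\}$ with $T_k\equiv T$. Let $u$ attain $V_n$, and put $F_*=\min F$. Since $b_n/T\le\frac89$,

$$F_*+\frac{F(u)-F_*}9+\frac{\|x^{n+1}-u\|^2}T\le V_n\le V_m\le F_m+\frac{3q_m}{2T}.$$

The right side does not depend on $n$, so coercivity bounds the iterates. Then $\{L_k\}$ is bounded, and $\inf_k\lambda_k>0$ by induction. This contradiction shows that $\lambda^*>0$.

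As in Theorem 3.2, $\lambda_{k-1}L_k\le\eta_0$ for large $k$. With $s=x^k-x^{k-1}$, this reads $\|\lambda_{k-1}v^k+s\|\le\eta_0\|s\|$. Squaring and using (6), we find

$$F_k-F_{k-1}\le\frac{\eta_0^2-1+\rho\lambda_{k-1}}{2\lambda_{k-1}}\|s\|^2-\frac{\lambda_{k-1}}2\|v^k\|^2.$$

Put $\Phi_k=F_k+\frac{\lambda_{k-1}}{2\lambda_k^2}\|x^{k+1}-x^k\|^2$. By (4),

$$\Phi_k-\Phi_{k-1}\le\Big(\frac{\eta_0^2-2+\rho\lambda^*}{2\lambda^*}+o(1)\Big)\|x^k-x^{k-1}\|^2.$$

The coefficient has a negative limit. Hence $\{F_k\}$ is bounded above and the steps are square summable. Coercivity and (4) finish the proof. □

The counterexamples are built on a zigzag polygon in $\mathbb R^3$. Fix $\eta\in(0,\frac12]$ and an even $N\ge14$ with $\sigma:=2\sin(\pi/N)\le\eta$. Put $\varphi=2\pi/N$ and

$$y_j=\big(\cos j\varphi,\ \sin j\varphi,\ (-1)^j\beta\big),\qquad a_j=y_{j+1}-y_j\qquad(j\in\mathbb Z).$$

Then $\|a_j\|^2=\sigma^2+4\beta^2=:a^2$ and $\|a_{j+1}-a_j\|^2=\sigma^4+16\beta^2$. By continuity, we can choose $\beta\ge0$ so that

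$$\|a_{j+1}-a_j\|=\eta a.$$

**Lemma 4.1.** *For every $\rho>2-\eta^2$, there is a coercive, $\rho$-weakly convex $f\in C^\infty(\mathbb R^3)$ with globally Lipschitz gradient such that $\nabla f(x)=x-y_{j+1}$ near each $y_j$.*

*Proof.* Put $p_j=\rho y_j-a_j$ and $d_l=\|y_{j+l}-y_j\|^2$, which does not depend on $j$. All the $y_j$ have the same norm, so

$$2\langle p_j,y_{j-l}-y_j\rangle=d_{l+1}-d_1-(1+\rho)d_l.$$

This is negative for $1\le l\le N-1$:

- For $l=1$, it equals $(2-\eta^2-\rho)d_1$, because $d_2=(4-\eta^2)d_1$.
- For $l=N-1$, we have $d_{l+1}=0$.
- For $2\le l\le N-2$, we have $d_l\ge4\sin^2(2\pi/N)=d_2\ge2d_1$. The triangle inequality then gives $d_{l+1}-d_1-d_l\le2\sqrt{d_1d_l}\le\sqrt2\,d_l<\rho d_l$.

Let $H$ be the convex function equal to $\frac12\|x\|^2$ for $\|x\|\le\nu$ and to $\nu\|x\|-\frac12\nu^2$ otherwise. Define

$$\psi_j(x)=\langle p_j,x-y_j\rangle+(1+\rho)H(x-y_j),\qquad\psi(x)=\max\Big\{\max_j\psi_j(x),\ \frac{1+\rho}2\|x\|^2-B\Big\}.$$

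For small $\nu>0$ and large $B$, the convex function $\psi$ equals $\psi_j$ near $y_j$. Outside a ball, it equals the last quadratic.

Convolve $\psi$ with a nonnegative radial mollifier of small support, and subtract $\frac\rho2\|x\|^2$. Such a convolution preserves convexity and the gradients of quadratics. The resulting $f$ is therefore $\rho$-weakly convex and has the required gradient near each $y_j$. It also satisfies $\nabla f(x)=x$ for large $\|x\|$, which gives coercivity and the global Lipschitz bound. □

**Theorem 4.2.** *Let $d=3$ and $h=0$.*

*(i) There are a coercive $C^\infty$ function with globally Lipschitz gradient, and a nonempty open set of pairs $(x^0,\lambda_0)$, for which AdGD generates a bounded sequence with $\inf_k\|\nabla f(x^k)\|>0$. This holds for both $\theta_0=1$ and $\theta_0=+\infty$.*

*(ii) The same is true of NGD, for every choice of $\eta_0,\eta_1$ and $\{\varepsilon_k\}$.*

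*(iii) Let $c>2-\eta_0^2$. If $\sum_k\varepsilon_k$ is small enough, the function in (ii) can be chosen $\rho$-weakly convex with $\rho\lambda^*<c$. Thus the constant in Theorem 4.1 cannot be increased.*

*Proof.* Take $f$ from Lemma 4.1, and put $e^k=x^k-y_k$ and $t_k=\lambda_k-1$. While the errors $e^k$ are small,

$$\nabla f(x^k)=e^k-a_k,\qquad e^{k+1}=t_k(a_k-e^k),\qquad L_k=\frac{\|a_{k-1}-a_k+e^k-e^{k-1}\|}{\|a_{k-1}+e^k-e^{k-1}\|}.\tag{19}$$

Fix a small $\delta>0$, and suppose $\|e^0\|\le2a\delta$ and $|t_i|\le\delta$ for $i<k$. Induction then gives

$$\|e^i\|\le2a\delta\quad(i\le k),\qquad e^i=t_{i-1}a_{i-1}+O(\delta^2)\quad(1\le i\le k),\qquad L_k=\eta+O(\delta).$$

All implied constants are independent of $k$. It suffices to show that $|t_k|\le\delta$ persists, because then $\|\nabla f(x^k)\|\ge a/2$ for all $k$.

(i) Take $\eta=\frac12$ and $N=14$. The growth bound of AdGD is at least $\sqrt2-O(\delta)$, so $\lambda_k=1/(2L_k)$. Expanding (19) gives

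$$t_k=a^{-2}\langle4a_k-3a_{k-1},\,e^k-e^{k-1}\rangle+O(\delta^2).$$

With $\omega=4\beta^2/a^2$, we have

$$c_l:=a^{-2}\langle a_j,a_{j+l}\rangle=(1-\omega)\cos l\varphi+\omega(-1)^l.$$

Here $c_1=1-\eta^2/2=\frac78$, and the formula implies $c_2+c_1=(2\cos\varphi-1)(c_1+1)$. Hence $c_2=(15\cos\frac\pi7-11)/4$. For $k\ge2$, it follows that

$$\begin{aligned}t_k&=(4c_1-3)t_{k-1}+(3c_1-4c_2)t_{k-2}+O(\delta^2)\\&=\tfrac12t_{k-1}+\big(\tfrac{109}8-15\cos\tfrac\pi7\big)t_{k-2}+O(\delta^2).\end{aligned}$$

The second coefficient lies in $(0.11,0.12)$. Thus $|t_k|\le0.62\delta+O(\delta^2)\le\delta$. By continuity, $|t_0|,|t_1|\le\delta$ for all $(x^0,\lambda_0)$ close enough to $(y_0,1)$. This proves (i).

(iii) Choose $\eta<\eta_0$ and $\rho$ with $2-\eta^2<\rho<c$. If $\lambda_0$ is close to $1$ and $\sum_k\varepsilon_k$ is small, all the numbers $\lambda_0\prod_{i<k}(1+\varepsilon_i)$ lie within $\delta$ of $1$. Inductively, $\lambda_{k-1}L_k=\eta+O(\delta)<\eta_0$, so these numbers are the stepsizes of NGD. For small $\delta$ we also have $\rho\lambda^*<c$.

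(ii) For an arbitrary summable sequence, we add a straight approach to the polygon of (iii). Take $\lambda_0=1/\prod_i(1+\varepsilon_i)$, so that $\ell_k=\lambda_0\prod_{i<k}(1+\varepsilon_i)$ increases to $1$. Choose $M\ge1$ with $\ell_M>1-\delta$, and set

$$z_k=y_0-(\ell_k+\dots+\ell_{M-1})a_0\qquad(0\le k<M).$$

These distinct points lie outside the sphere containing the $y_j$. Modify $f$ smoothly in small disjoint balls so that $\nabla f=-a_0$ near each $z_k$.

Started from $z_0$, NGD has $L_k=0$ and $\lambda_k=\ell_k$ for $1\le k\le M$, and it reaches $x^M=y_0$. From there, the argument for (iii) applies. Small changes of $(x^0,\lambda_0)$ preserve all the strict inequalities used. □

**Remark 4.1.** Assumption 2 cannot be replaced by coercivity, or even by quadratic growth together with a globally Lipschitz gradient. This limitation applies to every deterministic method that sees only gradients and agrees with AdGD on solvable convex problems.

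To see this, run AdGD on $\mathbb R$ with $x^0=0$ and $\lambda_0=\theta_0=1$, answering $-1$ to every derivative query. Each finite part of this run also occurs for a convex function with a minimizer, so any such method produces the same iterates. Since $\theta_k\ge\sqrt2$ for $k\ge1$, we have $x^k\to\infty$ and $x^{k+1}-x^k\ge(1+x^{k+1})/5$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$. Put $\omega_k=c(1+x^k)$ and

$$f(x)=\frac{x^2}2-\sum_{k\ge0}(1+x^k)\,\omega_k\,\chi\Big(\frac{x-x^k}{\omega_k}\Big).$$

For small $c>0$, the supports are disjoint, $f''$ is bounded, and $f(x)\ge x^2/4-1$. Nevertheless, $f'(x^k)=-1$ for every $k$. In particular, no such method has a complexity bound depending only on $L$, $\lambda_0$, $\varepsilon$ and the initial objective gap.

## 5. Conclusion

Secant ratios alone do not ensure convergence without convexity, because the objective can rise unobserved between two iterates. Comparing the accumulated steps with the radius of the trajectory detects this failure. The resulting method keeps the original steps on convex problems and satisfies (16) for every differentiable $f$. Under Assumptions 1 and 2, its residuals tend to zero.

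The constants in (3) and (16) are large and have not been optimized, and we report no numerical experiments. Assumption 2 does not cover the factorization objective $\|UV^T-A\|_F^2$ without a balancing term. Estimate (16) holds there too, but boundedness of the iterates remains to be proved.
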